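\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
\hrule\vskip7mm
{\large\bfseries HOW GOOD IS A SURELY GOOD OPTION?\\[2pt]
THE LIMITS OF PATH REVISION\\[2pt]
IN APPROVAL-PREFERENTIAL VOTING\par}
\medskip
Claude. Autonomous unpublished manuscript
\vskip7mm\hrule
\end{center}

\begin{abstract}
The path-revised approval choice of Camps, Mora and Saumell satisfies an inequality that expresses Condorcet's last desideratum: the confidence that a chosen option is good is at least the confidence that a rejected one is better. We determine how much actual approval is compatible with this inequality. Assume complete ballots on $n$ proposals and a default, and let $\delta<1/2$ be the fraction of voters who disapprove of the most approved proposal. For $n\ge5$ we find the exact worst-case approval of a chosen proposal. It is only $2/(n-1)$ when $\delta=0$, and no method that satisfies the inequality has a better worst case. If paths are evaluated by any other fixed triangular norm not below that of \L ukasiewicz, then for large $n$ a proposal with arbitrarily small approval can be forced into the choice set although $\delta=O(2^{-n})$. This rate is sharp for unrevised scores. In contrast, when confidence is measured by support instead of margin, a monotonic and upper semicontinuous method guarantees approval $\max(\delta,1-n\delta)$. This is optimal among all the versions of the inequality considered here. Finally, for $n\ge3$ and ballots with ties, none of these versions is compatible with both upper semicontinuity and strong Pareto consistency.
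\end{abstract}

\rightline{Fidarsi \`e bene, non fidarsi \`e meglio}
\rightline{(Italian proverb)}

\setcounter{section}{-1}
\section{Introduction}

An assembly of 100 members has to decide on six proposals. Every member ranks them and places a bar after the last one that he or she approves of. The ballots turn out to be the following:
\begin{equation}\label{eq:ex}
\begin{aligned}
20&:\ z>x_1>x_2>x_3>x_4>y\,|\\
20&:\ z>x_2>x_3>x_4>y\,|\,x_1\\
5&:\ z>x_3>x_4>y\,|\,x_1>x_2\\
15&:\ x_3>x_4>y\,|\,z>x_1>x_2\\
20&:\ x_4>y\,|\,z>x_1>x_2>x_3\\
20&:\ y\,|\,z>x_1>x_2>x_3>x_4.
\end{aligned}
\end{equation}
Everybody approves of $y$. A majority of 55 disapproves of $z$, and the same majority prefers $y$ to $z$. If the aim is to be sure of a good decision, $y$ seems the obvious choice.

The path-revised approval choice (Camps, Mora, Saumell 2020, henceforth CMS) was designed with that aim. It treats the bar as a default option $0$, and it credits any chain of comparisons with the support of its weakest link. In \eqref{eq:ex}, every link of the chain $0>x_1>x_2>x_3>x_4>y$ has 80 supporters. So the confidence that $y$ is good drops to $100-80=20$. On the other hand, the chain $z>x_1>\dots>x_4>y>0$ raises the approval of $z$ to 80, while its disapproval stays at 55. This gives $z$ a confidence of 25. Each $x_i$ gets $80-80=0$. Therefore, \emph{the only path-revised approval choice is~$z$}.

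One would like to repair the method while keeping its distinctive property, which CMS call Condorcet's last desideratum: the confidence that a chosen option is good is at least the confidence that a rejected one is better than it. This cannot be done. In \eqref{eq:ex}, $z$ is better than every other option with a confidence of at least 25, so the desideratum itself requires $z$ to be chosen.

This article measures the extent of the problem and locates its cause. Section~1 recalls the existing results and separates two ingredients of the notion of confidence: the way of evaluating a chain, and the way of weighing a statement against its opposite. Section~2 states our results. For complete ballots and $n\ge5$ proposals, we compute the worst-case approval of the path-revised approval choice, and we show that it cannot be improved under the desideratum. Changing the first ingredient, within a wide class, still leaves bad cases where some proposal is approved by all but an exponentially small fraction of the voters. Changing the second one allows for a much better guarantee, and we give a method that attains the optimal one. We also show that the weak Pareto consistency obtained by CMS cannot be made strong while keeping their other properties, and we answer a question of theirs about Schulze's method. Appendix~A contains the proofs.

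\section{Existing results and desirable guarantees}

\subsection{The path-revised approval choice}\label{ssec:prac}

The set of options consists of $n\ge2$ \textbf{proposals} and the default $0$. A \textbf{profile} gives the relative frequency of each ballot, and $V_{xy}$ is the fraction of voters who prefer $x$ to $y$. As in CMS, a tie counts as half a vote in each direction. A profile is \textbf{complete} when every ballot ranks all $n+1$ options, possibly with ties. A \textbf{method} assigns a non-empty set of options to every profile.

The \textbf{path score} $V^*_{xy}$ is the maximum of $\min_iV_{x_ix_{i+1}}$ over all paths $x=x_0,x_1,\dots,x_m=y$. Concatenating paths gives
\begin{equation}\label{eq:min}
V^*_{xz}\ge\min(V^*_{xy},V^*_{yz})\qquad\text{for distinct }x,y,z.
\end{equation}
Put $D_{xy}=V^*_{xy}-V^*_{yx}$ and $D_{00}=0$. The \textbf{path-revised approval choices} are the options $x$ that maximize $D_{x0}$. This method goes back to Camps, Mora, Saumell (2014). The \textbf{strong path-top choices}, due to Schulze (2011), are the options $x$ with $D_{xy}\ge0$ for all $y\ne x$.

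Both methods have the following three properties (CMS, \S\,A.2--A.4).

\emph{Monotonicity}: a chosen option $x$ remains chosen when the scores $V_{xy}$ do not decrease, the scores $V_{yx}$ do not increase, and all other scores are unchanged.

\emph{Upper semicontinuity}: an option that is rejected at a profile is also rejected at all sufficiently close profiles.

\emph{Weak Pareto consistency}: if $x$ dominates $y$ and $y$ is chosen, then $x$ is chosen. Here the ballots are rankings, possibly truncated and with ties, and $x$ \textbf{dominates} $y$ when every voter ranks $x$ above or level with $y$, and some voter ranks it above. \emph{Strong Pareto consistency} would require that a dominated option is never chosen.

\subsection{Condorcet's last desideratum and its readings}\label{ssec:readings}

In his last writings on elections, Condorcet held that the certainty of electing a worthy candidate matters more than a small chance of electing the worthiest (see CMS, \S\,1.4). CMS (\S\,A.5) give this idea the form of the following theorem, valid for any two proposals $x$ and $y$:
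\begin{equation}\label{eq:cms}
\text{if }D_{x0}\ge0\text{ and }D_{x0}>D_{y0},\text{ then }D_{x0}\ge D_{yx}.
\end{equation}
The confidence $D$ rests on two conventions, namely taking a minimum and taking a difference. We shall allow both of them to vary.

A \textbf{conjunction} is a commutative, associative and non-decreasing operation $\otimes$ on $[0,1]$ that has $1$ as neutral element and satisfies $p\otimes q\ge p+q-1$. In other words, it is a triangular norm not below that of \L ukasiewicz (see Klement, Mesiar, Pap 2000). The last condition is natural, since two statements with supports $p$ and $q$ have at least $p+q-1$ supporters in common. The corresponding revised scores are
\[
W_{xy}=\max\,\{\,V_{x_0x_1}\otimes\dots\otimes V_{x_{m-1}x_m}\mid x_0=x,\ x_m=y\,\}.
\]
Such closures are classical in the theory of fuzzy relations (Zadeh 1971). The largest conjunction is the minimum, which gives $W=V^*$. The smallest is $\max(0,p+q-1)$, which gives $W=V$ on complete profiles. The product lies in between.

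A \textbf{confidence formula} is a function $\varphi:[0,1]^2\to\mathbb R$ that is strictly increasing in its first argument and non-increasing in the second. It is \textbf{two-sided} if, in addition, it is continuous and strictly decreasing in the second argument.

A pair $(\otimes,\varphi)$ will be called a \textbf{reading}. It defines the confidences $C_{xy}=\varphi(W_{xy},W_{yx})$. A non-empty set $X$ \textbf{satisfies the desideratum} in this reading when the following holds for every option $y\notin X$:
\begin{itemize}
\item[(D1)] $C_{x0}\ge C_{yx}$ for every proposal $x\in X$;
\item[(D2)] $W_{y0}\le W_{0y}$ if $0\in X$.
\end{itemize}
A method satisfies the desideratum when all its outcomes do. An option is \textbf{forced} at a profile when it belongs to every set that satisfies the desideratum.

The reading of CMS, with the minimum and $\varphi(p,q)=p-q$, will be called the \textbf{margin reading}. There (D2) is simply (D1) for $x=0$, and \eqref{eq:cms} shows that the path-revised approval choice satisfies the desideratum. So does the strong path-top choice, since its members satisfy $D_{x0}\ge0\ge D_{yx}$.

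The minimum together with $\varphi(p,q)=p$ will be called the \textbf{support reading}. It agrees with Condorcet's habit of measuring the probability of a statement by the number of people who assert it.

\subsection{How many voters approve of the choice?}

The desideratum speaks of revised scores. Our concern is with the votes as they were cast. We call $V_{x0}$ the \textbf{approval} of a proposal $x$, and we call
\[
\delta=\min_{x\ne0}V_{0x}
\]
the \textbf{least disapproval} of the profile. For given $n$ and $0\le\delta<1/2$, the \textbf{guarantee} of a method is the infimum of the approvals of the proposals that it chooses, over all complete profiles with $n$ proposals and least disapproval $\delta$.

Plain approval voting has guarantee $1-\delta$. A method that attends to preferences may reasonably give up part of this. However, one would hope that it keeps at least $1/2$ when $\delta$ is small.

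\subsection{Earlier bounds}

CMS give no bound on the approval of their choice. The closest result that we know of is due to Pierczy\'nski and Skowron (2019, Thms.\,4.1 and 4.3). In a metric model, they show that the approval of the Schulze winner can fall short of the best one by $(\ell-1)/\ell$, where $\ell\ge2$ is the size of the Smith set, and that no rule based on rankings alone does better. Their rules do not see the approvals. Our methods do see them, so here the loss is caused by the desideratum and not by a lack of information.

Dong et al.\ (2026) study approval thresholds for other solution concepts. They also consider `exclusive unanimity': if some proposals are unanimously approved, then nothing else should be selected. Example~\eqref{eq:ex} shows that this is incompatible with the margin reading.

Our constructions start from the cyclic profiles that underlie the classical bounds on supermajority cycles (Usiskin 1964; Greenberg 1979). Ponsat\'i and Z\'apal (2026) ask when some candidate is both acceptable and unbeaten with respect to a fixed quota. In Theorem~\ref{th:raw} below, the quota is instead the candidate's own approval. The idea of comparing a candidate's approval with its largest pairwise opposition has circulated on the election-methods mailing list. We recall it as due to Forest Simmons, but we cannot give a precise reference.

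\section{The limits of the desideratum}

The profiles that prove the negative statements of Theorems~\ref{th:margin}--\ref{th:support} consist of strict rankings. Their frequencies can be taken rational whenever $\delta$ is rational.

\subsection{The exact guarantee in the margin reading}

\begin{theorem}[proof in \S\,\ref{app:margin}]\label{th:margin}
For $n\ge5$ and $0\le\delta<1/2$, the guarantee of the path-revised approval choice is
\[
G_n(\delta)=\max\left\{\delta,\ \min\left(1-n\delta,\ \frac{2(1-\delta)}{n-1}-\delta\right)\right\}.
\]
No method that satisfies the desideratum in the margin reading has a larger guarantee.
\end{theorem}

So the method of CMS is optimal for their reading, but the optimum is low. As $\delta$ goes from $0$ to $1/(n+1)$, the guarantee decreases from $2/(n-1)$ to $1/(n+1)$. From there on it equals $\delta$. For $n\ge6$ it never reaches $1/2$.

\smallskip\noindent\textit{Remark.} A moderate weakening of the inequality does not help much. Suppose that (D1) is replaced by $\lambda D_{x0}+\eta\ge D_{yx}$, with $\lambda\ge1$ and $\eta\ge0$. The same construction shows that the guarantee at $\delta=0$ is still at most $\eta+(\lambda+1)/(n-1)$.

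\subsection{Would another revision do better?}

In \eqref{eq:ex} one is tempted to blame the weakest-link rule, which makes no allowance for the length of a chain. The product, for instance, would give the chain from $0$ to $y$ a strength of only $0.8^5$. However, no conjunction removes the problem.

\begin{theorem}[proof in \S\,\ref{app:any}]\label{th:any}
Fix a conjunction, a two-sided confidence formula and $\varepsilon>0$. There is a constant $K$ such that, for every $n\ge K$, some complete profile with $n$ proposals has least disapproval at most $2^{K-n}$ and forces a proposal with approval less than $\varepsilon$.
\end{theorem}

The reason is a dichotomy. If long chains of nearly unanimous comparisons keep almost all their strength, then a cycle through the default discredits a unanimously approved proposal, as in \eqref{eq:ex}. Otherwise, doubt accumulates along chains. One can then arrange that each proposal must give way to a more doubtful one, with the doubt being compounded with itself at every step. In this second case the desideratum forces all options at once, including a proposal that nobody approves of.

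The rate $2^{-n}$ cannot be improved in general. In fact, it is the exact threshold when no revision is made.

\begin{theorem}[proof in \S\,\ref{app:raw}]\label{th:raw}
Consider complete profiles, the conjunction $\max(0,p+q-1)$, and any confidence formula.
\begin{itemize}
\item[\textup{(a)}] If $\delta\le2^{-n}$, there is a proposal $x$ with $V_{x0}\ge V_{yx}$ for all $y\ne x$ and with approval at least $1-2^{n-1}\delta\ge1/2$. The set $\{x\}$ satisfies the desideratum.
\item[\textup{(b)}] If $2^{-n}<\delta<1/2$, some profile with least disapproval $\delta$ forces every option, including a proposal with approval less than $1/2$.
\end{itemize}
\end{theorem}

\subsection{The path-supported choice}

It remains to give up two-sidedness. Let us call a proposal $y$ \textbf{confirmed} when $V^*_{y0}>V^*_{0y}$. We define the \textbf{path-supported choices} as the proposals $x$ such that
\begin{equation}\label{eq:psc}
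V^*_{x0}\ge V^*_{0x},\qquad\text{and}\qquad V^*_{x0}\ge V^*_{y0}\ \text{ for every confirmed }y,
\end{equation}
together with the default if no proposal is confirmed. Thus, revised disapproval decides whether a proposal is eligible, but it is not subtracted from revised approval. This resembles the familiar use of winning votes instead of margins for single comparisons (see Schulze 2011).

\begin{theorem}[proof in \S\,\ref{app:profiles} and \S\,\ref{app:support}]\label{th:support}
Let $n\ge2$.
\begin{itemize}
\item[\textup{(a)}] In any reading, and for $0\le\delta<1/2$, a method that satisfies the desideratum has guarantee at most $\max(\delta,1-n\delta)$.
\item[\textup{(b)}] The path-supported choice satisfies the desideratum in the support reading. It is monotonic, upper semicontinuous, and weakly Pareto consistent between proposals. These properties do not require complete ballots.
\item[\textup{(c)}] Its guarantee is exactly $\max(\delta,1-n\delta)$ for $0\le\delta<1/2$. On complete profiles with $\delta<1/(n+1)$ it does not choose the default.
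\end{itemize}
\end{theorem}

In particular, this method satisfies exclusive unanimity on complete profiles. In \eqref{eq:ex} it chooses $y$ alone. Like the method of CMS, it can return several proposals when their best paths share a weakest link.

Table~\ref{tab} compares the three readings for which we have exact thresholds. With twenty proposals, for instance, unrevised scores secure the approval of half the voters only if the least disapproval is below about one in a million. The path-supported choice secures it up to one in forty.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Reading & Best guarantee at $\delta=0$ & Guarantee $\ge1/2$ attainable\\\hline
Margin & $2/(n-1)$ & for no $\delta$\\
No revision & $1$ & exactly for $\delta\le2^{-n}$\\
Support & $1$ & exactly for $\delta\le1/(2n)$
\end{tabular}
\caption{What the desideratum allows, for $n\ge6$ and $0\le\delta<1/2$.}\label{tab}
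\end{table}

\subsection{Strong Pareto consistency}

CMS (\S\,A.4) leave open whether the strong path-top choice is strongly Pareto consistent. With their convention about ties, it is not. Consider the three ballots
\begin{equation}\label{eq:pareto}
x>y>0>z,\qquad 0>z>x\sim y,\qquad z>x\sim y>0.
\end{equation}
No score exceeds $2/3$, and every link of the cycle $x,y,0,z,x$ has this score. So all path scores equal $2/3$, and $y$ is chosen although $x$ dominates it. The same profile is an obstacle for every reading of the desideratum.

\begin{theorem}[proof in \S\,\ref{app:pareto}]\label{th:pareto}
Let ballots be allowed to contain ties. For $n\ge3$ and any reading, no upper semicontinuous method satisfies both the desideratum and strong Pareto consistency. For $n=2$ and the margin reading, the strong path-top choice has all three properties.
\end{theorem}

\section{Concluding remarks}

A high confidence that an option is good, in the sense of path margins, says little about how many voters find it good. For five or more proposals, the path-revised approval choice already has the best guarantee that its version of the desideratum permits. So any improvement of the worst case must change that version.

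The weakest-link rule can be kept, since it attains the best guarantee among all readings. What has to change is the subtraction of revised disapproval, which a cycle can inflate even for a proposal that no voter disapproves of.

Our negative results apply to any ballot format that includes the complete rankings that we use. The positive guarantees are proved only for complete ballots. We have not determined the exact guarantee in the margin reading for fewer than five proposals. Finally, Theorem~\ref{th:any} concerns a reading that stays fixed as $n$ grows. For readings that vary with $n$, our general bound is that of Theorem~\ref{th:support}(a).

\appendix
\section{Mathematical proofs}

\subsection{Deficits}

In \S\,A.1--A.5 all profiles are complete. The \textbf{deficit} of a link $xy$ is $d(x,y)=1-V_{xy}=V_{yx}$. We put $d(x,x)=0$, and we write $\alpha(x)=d(0,x)$ for the approval of $x$. We have
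\begin{equation}\label{eq:tri}
d(x,y)+d(y,x)=1\quad(x\ne y),\qquad d(x,z)\le d(x,y)+d(y,z).
\end{equation}
In fact, both relations hold for a single strict ranking, and a ranking with ties contributes the average of its strict refinements. It follows that the deficits along a path from $x$ to $y$ add up to at least $d(x,y)$, and that those along a cycle add up to at least $1$. It also follows that $\alpha(v)\le\alpha(u)+d(u,v)$.

Given a conjunction, put $p\oplus q=1-\bigl((1-p)\otimes(1-q)\bigr)$. This operation is commutative, associative and non-decreasing, it has $0$ as neutral element, and
\begin{equation}\label{eq:oplus}
\max(p,q)\le p\oplus q\le p+q.
\end{equation}
The \textbf{revised deficit} $\rho(x,y)=1-W_{xy}$ is the least $\oplus$-sum of deficits along a path from $x$ to $y$. An optimal path can always be taken without repeated options.

We write $x\Rightarrow y$ when every set that satisfies the desideratum and contains $x$ also contains $y$. By (D1), this holds if $x$ is a proposal and $C_{yx}>C_{x0}$. By (D2), it holds if $x=0$ and $\rho(y,0)<\rho(0,y)$.

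\subsection{Two families of profiles}\label{app:profiles}

Here the reading is arbitrary. Label the options $0,1,\dots,n$ modulo $n+1$. Given non-negative weights $p_0,\dots,p_n$ that add up to $1$, the \textbf{cyclic profile} gives frequency $p_k$ to the ballot $k>k+1>\dots>k-1$.

\begin{lemma}\label{lem:cyc}
In a cyclic profile, for $i\ne j$,
\[
d(i,j)=p_{i+1}+\dots+p_j,\qquad \rho(i,j)=p_{i+1}\oplus\dots\oplus p_j,
\]
where the indices run over the cyclic arc $(i,j]$. In particular, $\alpha(1)=p_1$ and the least disapproval is $p_0$.
\end{lemma}

\begin{proof}
The ballot that starts at $k$ prefers $j$ to $i$ exactly when $k\in(i,j]$. This gives the first formula and the last sentence. The path $i,i+1,\dots,j$ gives the inequality $\le$ in the second formula. Conversely, by \eqref{eq:oplus}, the deficit of any link is at least the $\oplus$-sum of the weights on its arc. The arcs of the links of any path from $i$ to $j$ cover $(i,j]$, which gives the inequality $\ge$.
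\end{proof}

\begin{lemma}\label{lem:descent}
Suppose that a cyclic profile satisfies $p_0<\rho(0,n)$, and $p_x<\rho(x,0)$ for $2\le x\le n$. Then proposal $1$ is forced. If also $p_1<\rho(1,0)$, then every option is forced.
\end{lemma}

\begin{proof}
Since $\rho(n,0)=p_0$, the first hypothesis gives $0\Rightarrow n$. Let $x$ be a proposal with $p_x<\rho(x,0)$. Put $r=p_1\oplus\dots\oplus p_{x-1}$, with $r=0$ if $x=1$. By Lemma~\ref{lem:cyc},
\begin{align*}
\rho(x-1,x)&=p_x<\rho(x,0),\\
\rho(x,x-1)&=\rho(x,0)\oplus r\ge p_x\oplus r=\rho(0,x).
\end{align*}
Hence $C_{x-1,x}>C_{x0}$, so that $x\Rightarrow x-1$. We obtain $0\Rightarrow n\Rightarrow\dots\Rightarrow1$, and under the additional hypothesis also $1\Rightarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:support}\textup{(a)}]
For $\delta=0$ the bound is $1$. For $0<\delta<1/2$, take any $a$ with $\max(\delta,1-n\delta)<a<1-\delta$, and use the weights
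\[
p_0=\delta,\qquad p_1=a,\qquad p_2=\dots=p_n=\frac{1-\delta-a}{n-1}<\delta.
\]
We have $\rho(x,0)\ge\delta$ for every proposal $x$, and $\rho(0,n)\ge a>\delta$. By Lemma~\ref{lem:descent}, proposal $1$ is forced. Its approval $a$ can be arbitrarily close to the stated bound.
\end{proof}

The second family generalizes example \eqref{eq:ex}.

\begin{lemma}\label{lem:intruder}
Take a cyclic profile on the options $0,\dots,n-1$, with weights $p_0,\dots,p_{n-1}$, and put $\kappa=p_0\oplus\dots\oplus p_{n-1}$. Add a proposal $z$, which a fraction $a$ of the voters rank first and the others rank immediately below $0$. Suppose that
\[
\kappa<a\le1-p_0,\qquad \varphi(1-\kappa,1-a)>\varphi(1-p_0,1-\kappa).
\]
Then the least disapproval is $p_0$, the approval of $z$ is $a$, and $z$ is forced.
\end{lemma}

\begin{proof}
The first two claims follow from the construction and from $1-a\ge p_0$. Every voter who prefers $0$ to $1$ also prefers $z$ to $1$, so $d(z,1)\le p_1$. The initial segments of the path $z,1,2,\dots,n-1,0$ therefore give $\rho(z,w)\le\kappa$ for all $w\ne z$. Every link into $z$ has deficit at least $a$, so $\rho(w,z)\ge a$ for all $w\ne z$. In particular, $\rho(z,0)<\rho(0,z)$, whence $0\Rightarrow z$.

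Now let $1\le w\le n-1$. The path $0,1,\dots,w$ gives $\rho(0,w)\le\kappa$. Every link into $0$ has deficit at least $p_0$, so $\rho(w,0)\ge p_0$. Thus
\begin{equation}\label{eq:intruder}
C_{zw}\ge\varphi(1-\kappa,1-a),\qquad C_{w0}\le\varphi(1-p_0,1-\kappa).
\end{equation}
By the hypothesis, $C_{zw}>C_{w0}$, so $w\Rightarrow z$.
\end{proof}

\subsection{The margin reading}\label{app:margin}

\begin{proof}[Proof of Theorem~\ref{th:margin}]
Here $\oplus$ is the maximum and $D_{xy}=\rho(y,x)-\rho(x,y)$. Put $\sigma=(1-\delta)/(n-1)$. If $\delta\ge1/(n+1)$, then $G_n(\delta)=\delta\ge1-n\delta$. Otherwise, both $\sigma$ and $1-n\delta$ exceed $\delta$, and $G_n(\delta)=\min(1-n\delta,2\sigma-\delta)$.

\smallskip
\emph{No method does better.} In view of Theorem~\ref{th:support}(a), it suffices to obtain the bound $2\sigma-\delta$ for $\delta<1/(n+1)$. Apply Lemma~\ref{lem:intruder} with $p_0=\delta$ and $p_1=\dots=p_{n-1}=\sigma$, so that $\kappa=\sigma$. Its hypotheses reduce to $2\sigma-\delta<a\le1-\delta$. This interval is non-empty because $2\sigma\le1/2$, and we let $a$ approach its left end.

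For $\delta=0$, the inequalities \eqref{eq:intruder} read $D_{zw}\ge a-\sigma$ and $D_{w0}\le\sigma$. This also proves the remark that follows the theorem.

\smallskip
\emph{The path-revised approval choice attains the bound.} Let $z$ be a chosen proposal, and let $y$ be a proposal with $\alpha(y)=1-\delta$. Put
\[
a=\alpha(z),\qquad b=\rho(0,z),\qquad t=\rho(z,0),\qquad s=\rho(0,y).
\]
Every link into $0$ has deficit at least $\delta$. Hence $t\ge\delta$ and $\rho(y,0)=\delta$. The direct link from $0$ to $z$ gives $b\le a$. Since $z$ is chosen,
\begin{equation}\label{eq:chosen}
b-t\ge\max(0,\,s-\delta).
\end{equation}
In particular, $a\ge b\ge t\ge\delta$. It remains to show that $a\ge1-n\delta$ or $a\ge2\sigma-\delta$. We may assume $a<1-\delta$.

Case (a): $s\ge b$. Then \eqref{eq:chosen} gives $t\le\delta$. An optimal path from $z$ to $0$ has at most $n$ links, so $1-a=d(z,0)\le n\delta$.

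Case (b): $s<b$. Let $Q$ be an optimal path from $0$ to $y$, without repetitions. It avoids $z$, since otherwise $b\le s$. So it has at most $n-1$ links, and therefore $s\ge\sigma$. By \eqref{eq:chosen},
\begin{equation}\label{eq:st}
a\ge s+t-\delta.
\end{equation}
This settles the matter if $t\ge\sigma$. From now on we assume $t<\sigma$.

Let $H$ be the set of proposals with approval greater than $a$. List their approvals as $a_1\le\dots\le a_h=1-\delta$, where $h=|H|\ge1$, and put $a_0=a$. We claim that
\begin{equation}\label{eq:gaps}
a_{i+1}-a_i\le t\qquad(0\le i<h).
\end{equation}
In fact, an optimal path from $z$ to $0$ must leave the set of proposals with approval at most $a_i$. Let $uv$ be a link where it does so. If $v$ is a proposal, then $\alpha(v)\ge a_{i+1}$ and $t\ge d(u,v)\ge\alpha(v)-\alpha(u)\ge a_{i+1}-a_i$. If $v=0$, then $t\ge1-\alpha(u)\ge a_{i+1}-a_i$.

Let $u_1$ be the option that follows $0$ on $Q$. We have $\alpha(u_1)\le s<b\le a$. So $u_1$ and $z$ are two different proposals outside $H$, and $h\le n-2$.

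If $h\le n-3$, then \eqref{eq:gaps} gives
\[
a\ge1-\delta-ht\ge(n-1)\sigma-(n-3)\sigma=2\sigma.
\]

If $h=n-2$, then $u_1$ and $z$ are the only proposals outside $H$. Since $u_1\ne y$, the path $Q$ continues to a further proposal $u_2$, which must belong to $H$. Hence $a_1\le\alpha(u_2)\le2s$. Using \eqref{eq:gaps}, $t<\sigma$ and $n\ge5$, we get
\[
(n-1)\sigma=a_h\le2s+(n-3)t\le2(s+t)+(n-5)\sigma.
\]
So $s+t\ge2\sigma$, and \eqref{eq:st} finishes the proof.
\end{proof}

\subsection{Arbitrary conjunctions}\label{app:any}

\begin{proof}[Proof of Theorem~\ref{th:any}]
Let $\kappa_m$ be the $\oplus$-sum of $m$ copies of $1/m$.

Case (a): $\inf_m\kappa_m=0$. Fix a rational $a$ with $0<a<\min(\varepsilon,1)$. Since $\varphi$ is two-sided, $\varphi(1,1-a)>\varphi(1,1)$. By continuity, there is an $m$ such that
\[
\kappa_m<a,\qquad\varphi(1-\kappa_m,1-a)>\varphi(1,1-\kappa_m).
\]
For any $n\ge m+1$, apply Lemma~\ref{lem:intruder} with $p_1=\dots=p_m=1/m$ and all other weights equal to zero. The least disapproval is $0$, and a proposal with approval $a$ is forced.

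Case (b): $\inf_m\kappa_m>0$. Fix a positive integer $L$ with $1/L<\kappa_m$ for all $m$. Take an integer $K\ge L+2$ such that $(n+1)\,2^{L+2-n}<1$ for all $n\ge K$. Given $n\ge K$, put $k=n-L-1$, and let $f(j)$ be the $\oplus$-sum of $j$ copies of $2^{-k}$. The function $f$ is non-decreasing, it satisfies $f(i+j)=f(i)\oplus f(j)$, and $f(2^k)>1/L$.

If $f(j+1)=f(j)$, then $f$ is constant from $j$ on, so that $f(j)\ge f(2^k)>1/L$. Therefore,
\begin{equation}\label{eq:strict}
f(j)\le1/L\quad\text{implies}\quad f(j)<f(j+1).
\end{equation}

Let $\ell\le k$ be the least non-negative integer with $f(2^\ell)>1/L$. We define $q_0,\dots,q_n$ as follows. Put $q_0=2^{1-k}$. For $1\le i\le\ell$, use \eqref{eq:strict} to pick a rational $q_i$ with
\[
f(2^{i-1})\le q_i<f(2^{i-1}+1).
\]
For $i>\ell$, put $q_i=1/L$.

Write $R_i=q_0\oplus\dots\oplus q_i$. By \eqref{eq:oplus}, $R_0\ge f(2)$. By induction,
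\[
R_i\ge f(2^{i-1}+1)\oplus f(2^{i-1})=f(2^i+1)\qquad(1\le i\le\ell).
\]
In particular, $R_\ell>1/L$. Altogether,
\begin{equation}\label{eq:qR}
q_i<R_{i-1}\qquad(1\le i\le n).
\end{equation}

Since $n-1-\ell\ge L$, the ordinary sum $q_0+\dots+q_j$ first reaches $1$ at some index $j$ with $1\le j\le n-1$. Lower $q_j$ so that this sum equals $1$, and replace all later terms by $0$. The inequalities \eqref{eq:qR} remain true for the new sequence. For $i\le j$ their right-hand sides have not changed, and for $i>j$ we have $q_i=0<q_0\le R_{i-1}$.

Consider now the cyclic profile with $p_0=q_0$ and $p_x=q_{n+1-x}$ for $1\le x\le n$. By Lemma~\ref{lem:cyc} and \eqref{eq:qR},
\[
\rho(x,0)=R_{n-x}>p_x\qquad(1\le x\le n).
\]
Moreover, $p_0=2^{L+2-n}<1/(n+1)$. So some other weight exceeds $p_0$, which gives $p_0<\rho(0,n)$. By Lemma~\ref{lem:descent}, every option is forced. The least disapproval is $p_0\le2^{K-n}$, and proposal $1$ has approval $p_1=q_n=0$.
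\end{proof}

\subsection{Unrevised scores}\label{app:raw}

\begin{proof}[Proof of Theorem~\ref{th:raw}]
Here $p\oplus q=\min(1,p+q)$, so \eqref{eq:tri} gives $\rho=d$. The confidence $C_{xy}=\varphi(V_{xy},1-V_{xy})$ is a strictly increasing function of $V_{xy}$. Therefore (D1) amounts to $V_{x0}\ge V_{yx}$, that is, $d(x,0)\le d(y,x)$.

(a) Start from a proposal $x_1$ with $d(x_1,0)=\delta$. Suppose that we have obtained distinct proposals $x_1,\dots,x_k$ such that $d(x_i,0)\le2^{i-1}\delta$ for $i\le k$, and $d(x_{i+1},x_i)<d(x_i,0)$ for $i<k$. If $x_k$ is not as required, there is an option $y\ne x_k$ with $d(y,x_k)<d(x_k,0)$.

This option is not the default, since otherwise
\[
1=d(0,x_k)+d(x_k,0)<2^k\delta\le1.
\]
Nor is it an earlier $x_j$, since then the cycle $x_j,x_k,x_{k-1},\dots,x_j$ would have a total deficit less than $(2^k-1)\delta<1$. So $y$ is a new proposal, and
\[
d(y,0)\le d(y,x_k)+d(x_k,0)\le2^k\delta.
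\]
We can therefore continue with $x_{k+1}=y$. As there are only $n$ proposals, the process stops at some $k\le n$, and then $x_k$ has the stated properties.

(b) Since $2^n\delta>1$, there are numbers $\delta=e_0<e_1<\dots<e_n=1$ with $e_i<2e_{i-1}$. For instance, take $e_i=\delta^{1-i/n}$, or nearby rationals for $0<i<n$. Consider the cyclic profile with $p_0=\delta$ and $p_x=e_{n+1-x}-e_{n-x}$. Then $\rho(x,0)=e_{n-x}>p_x$ for every proposal $x$, and $\rho(0,n)=1-\delta>p_0$. By Lemma~\ref{lem:descent}, every option is forced. Proposal $1$ has approval $1-e_{n-1}<1/2$.
\end{proof}

\subsection{The path-supported choice}\label{app:support}

\begin{proof}[Proof of Theorem~\ref{th:support}\textup{(b)} and \textup{(c)}]
Let $X$ be the set of path-supported choices. It is non-empty, since it contains either the default or a confirmed proposal $y$ with the largest $V^*_{y0}$. Completeness will be used only in the last step.

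\smallskip
\emph{The desideratum.} Condition (D2) holds by definition. For (D1), let $x\in X$ be a proposal and suppose that $V^*_{yx}>V^*_{x0}$. We must show that $y\in X$. Since $V^*_{x0}\ge V^*_{0x}$, we have $V^*_{yx}>V^*_{0x}$, and in particular $y\ne0$. By \eqref{eq:min}, $V^*_{y0}\ge V^*_{x0}$. Again by \eqref{eq:min}, $V^*_{0x}\ge\min(V^*_{0y},V^*_{yx})$, which requires $V^*_{0x}\ge V^*_{0y}$. Thus
\[
V^*_{y0}\ge V^*_{x0}\ge V^*_{0x}\ge V^*_{0y},
\]
and $y$ inherits \eqref{eq:psc} from $x$.

\smallskip
\emph{Monotonicity.} Let $\widetilde V$ be obtained from $V$ by raising $x\in X$ as in \S\,\ref{ssec:prac}. By considering paths without repetitions, we see that $\widetilde V^*_{xy}\ge V^*_{xy}$ and $\widetilde V^*_{yx}\le V^*_{yx}$ for all $y\ne x$. If $x=0$, no proposal becomes confirmed, so $0$ remains chosen.

If $x$ is a proposal, the first condition in \eqref{eq:psc} is preserved. Suppose that the second one fails. Then some proposal $y\ne x$ satisfies
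\[
\widetilde V^*_{y0}>\widetilde V^*_{0y},\qquad\widetilde V^*_{y0}>\widetilde V^*_{x0}.
\]
By the second inequality, an optimal path from $y$ to $0$ for $\widetilde V$ avoids $x$. Hence $V^*_{y0}\ge\widetilde V^*_{y0}>V^*_{x0}$. Since $x\in X$, the proposal $y$ was not confirmed for $V$, so
\[
V^*_{0y}\ge V^*_{y0}>V^*_{x0}\ge V^*_{0x}.
\]
Therefore an optimal path from $0$ to $y$ for $V$ also avoids $x$. This gives $\widetilde V^*_{0y}\ge V^*_{0y}\ge V^*_{y0}\ge\widetilde V^*_{y0}$, a contradiction.

\smallskip
\emph{Upper semicontinuity.} The rejection of any option is witnessed by one or two strict inequalities between path scores. These persist at nearby profiles, because path scores are continuous.

\smallskip
\emph{Weak Pareto consistency.} If a proposal $x$ dominates a proposal $y$, then $V^*_{x0}\ge V^*_{y0}$ and $V^*_{0x}\le V^*_{0y}$ (CMS, Lemma in \S\,A.4). So $x$ satisfies \eqref{eq:psc} whenever $y$ does.

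\smallskip
\emph{The guarantee.} Let the profile be complete. Every proposal $x\in X$ satisfies $\alpha(x)\ge\rho(0,x)\ge\rho(x,0)\ge\delta$. This suffices if $\delta\ge1/(n+1)$. Otherwise, let $y$ have disapproval $\delta$. An optimal path from $0$ to $y$ has at most $n$ links, so
\[
\rho(0,y)\ge(1-\delta)/n>\delta=\rho(y,0).
\]
Hence $y$ is confirmed and $0\notin X$. By \eqref{eq:psc}, every $x\in X$ has $\rho(x,0)\le\delta$, and therefore $d(x,0)\le n\delta$. So the guarantee is at least $\max(\delta,1-n\delta)$, and part (a) gives equality.
\end{proof}

\subsection{Strong Pareto consistency}\label{app:pareto}

\begin{proof}[Proof of Theorem~\ref{th:pareto}]
Let $n=3$. Give weight $1$ to each ballot of \eqref{eq:pareto}, and add the ballot $y>0>z>x$ with weight $\epsilon\in(0,1)$. Before dividing by $3+\epsilon$, the scores are
\[
\begin{array}{c|cccc}
 & y&0&z&x\\\hline
y&-&2+\epsilon&1+\epsilon&1+\epsilon\\
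0&1&-&2+\epsilon&1+\epsilon\\
z&2&1&-&2+\epsilon\\
x&2&2&1&-
\end{array}
\]
Let $u=(2+\epsilon)/(3+\epsilon)$ be the largest score. Since a conjunction never exceeds the minimum, $W_{y0}=W_{0z}=W_{zx}=u$. Any path from a later to an earlier option in the order $y,0,z,x$ uses an entry below the diagonal. So $W_{0y}$, $W_{z0}$ and $W_{x0}$ are less than $u$. This gives $0\Rightarrow y$ and $z\Rightarrow0$.

Any path with two or more links has strength at most $u\otimes u$. Hence
\[
W_{xz}\le\max(V_{xz},\,u\otimes u)\le\max(V_{0x},\,V_{0z}\otimes V_{zx})\le W_{0x}.
\]
Together with $W_{zx}>W_{x0}$, this gives $C_{zx}>C_{x0}$, so $x\Rightarrow z$.

Therefore $y$ is forced for every $\epsilon\in(0,1)$. By upper semicontinuity, it is also chosen for $\epsilon=0$, where $x$ dominates it.

For $n>3$, append the remaining proposals at the bottom of every ballot. This does not alter the revised scores between the four original options. Each new proposal $w$ has $W_{0w}=1$ and $W_{w0}=0$, so $w\Rightarrow0$, and the argument is unchanged.

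Finally, let $n=2$. By \S\,\ref{ssec:prac} and \S\,\ref{ssec:readings}, only the strong Pareto consistency of the strong path-top choice remains to be checked. Suppose that $x$ dominates $y$, and let $w$ be the third option. Then $V_{xy}>1/2>V_{yx}$ and $V_{yw}\le V_{xw}\le1-V_{wx}$. Consequently,
\[
V^*_{yx}=\max\bigl(V_{yx},\min(V_{yw},V_{wx})\bigr)\le1/2<V^*_{xy},
\]
so $y$ is not chosen.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Camps, R., Mora, X., Saumell, L., 2014. Social choice rules driven by propositional logic. \textit{Annals of Mathematics and Artificial Intelligence} 70, 279--312. arXiv:1109.4335.

Camps, R., Mora, X., Saumell, L., 2020. Choosing by means of approval-preferential voting. The path-revised approval choice. arXiv:1411.1367 (first version 2014; revision of 29 February 2020).

Dong, C., Kraiczy, S., Vasishta, R., Brill, M., Holliday, W.\,H., Boehmer, N., 2026. Where should society draw the line? A social choice approach to collective consent. arXiv:2609.10759.

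Greenberg, J., 1979. Consistent majority rules over compact sets of alternatives. \textit{Econometrica} 47, 627--636.

Klement, E.\,P., Mesiar, R., Pap, E., 2000. \textit{Triangular Norms}. Kluwer.

Pierczy\'nski, G., Skowron, P., 2019. Approval-based elections and distortion of voting rules. arXiv:1901.06709.

Ponsat\'i, C., Z\'apal, J., 2026. Electing the pope: Elections by repeated ballots. CERGE-EI Working Paper 815.

Schulze, M., 2011. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. \textit{Social Choice and Welfare} 36, 267--303.

Usiskin, Z., 1964. Max-min probabilities in the voting paradox. \textit{Annals of Mathematical Statistics} 35, 857--862.

Zadeh, L.\,A., 1971. Similarity relations and fuzzy orderings. \textit{Information Sciences} 3, 177--200.

\endgroup

\end{document}
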